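# Exact synchronous Gibbs samplers for mean-field spin glasses: the optimal worst-case slowdown is β² up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising spin glasses whose couplings are rotationally invariant with bounded spectrum, and all Gibbs samplers that use an auxiliary variable to make the spins independent. The conversion factor of such a sampler is its relaxation time in parallel steps divided by that of Metropolis–Hastings dynamics in sweeps. We take the worst case over external fields, with the rule for drawing the auxiliary variable held fixed. For the synchronous Monte Carlo method (SyncMC) this factor is at least exponential in the inverse temperature $\beta$. We prove that, for fixed $\beta\ge2$ and with high probability in large systems, the smallest possible factor lies between constant multiples of $\beta^2/\log\beta$ and $\beta^2$. The upper bound is attained by applying SyncMC to a random fraction of order $\beta^{-2}$ of the spins. Among Gaussian auxiliary fields with spin-independent diagonal shifts, the order $\beta^2$ is optimal. The general lower bound follows from a pseudogap in the local fields of the model with reversed couplings, which we prove uniformly in the external field.

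## I. Introduction

In a densely coupled spin system, simultaneous heat-bath updates do not preserve the Boltzmann distribution. A Gaussian auxiliary field repairs this: given the field, the spins are independent and can be redrawn together. This sampler goes back to Martens and Sutskever [1], and Kabashima developed its dynamical theory under the name SyncMC [2,3].

Reference [3] argues that SyncMC and asynchronous Metropolis–Hastings (MH) dynamics differ on slow time scales only through their clocks. The measured difference is large, however. For the random orthogonal model (ROM), one MH sweep is worth about 10 SyncMC steps at $T=0.3$ and 340–470 steps at $T=0.1$. Is this loss the price of making the spins independent, or only of doing so in this particular way? We ask for the smallest conversion factor that any auxiliary variable can achieve.

Earlier work treats specific samplers. Reference [2] observed that the diagonal shift in SyncMC slows the relaxation, and recommended the smallest admissible shift. Mixing bounds for the Gaussian sampler appear in Refs. [4,5]. Lee [6] showed that exact resampling of $k$ random spins is of order $k$ times faster than single-spin updates, and implemented it approximately at high temperature. The closest comparison at all temperatures that we know of is due to Genovese, Mikulincer and Piana [7]. They transfer functional inequalities from single-spin dynamics to the Gaussian field, with constants independent of the size but exponential in $\beta$. We are not aware of a previous optimization over all auxiliary variables.

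For rotationally invariant couplings with bounded spectrum, fixed $\beta\ge2$ and $N\to\infty$, we obtain the following. Conversion factors refer to the worst external field.

1. The conversion factor of SyncMC with shift $c$ is at least $e^{\beta c/2}$ (Sec. IV).
2. A diluted SyncMC, which is still exact, has conversion factor $O(\beta^2)$. The comparison holds for every field and every relaxation mode (Sec. III).
3. No auxiliary variable, Gaussian or not, has a conversion factor of smaller order than $\beta^2/\log\beta$. For the Gaussian family defined in Sec. II, the logarithm is absent (Secs. IV and V).

The exponent 2 has a static origin. Conditioning a uniformly random configuration on the auxiliary variable produces a spin glass with couplings $-J$. The mobility of the sampler is the density of soft spins in that model, and stability limits this density to about $T^2$.

Section II gives the definitions and the main theorem. Section III proves the upper bound, and Secs. IV and V prove the lower bounds. Section VI discusses their scope. Two supporting estimates are proved in the appendices.

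## II. Model and dynamics

### A. Model

Let $W=O^\top DO$, where $O$ is an $N\times N$ Haar orthogonal matrix and $D$ is diagonal, with
$$\operatorname{Tr}D=0,\qquad N^{-1}\operatorname{Tr}D^2\to1,\qquad \|D\|\le M .$$
The coupling matrix $J$ is $W$ with its diagonal set to zero. The ROM has $M=1$. The Sherrington–Kirkpatrick (SK) model is covered with $M=3$, by centering its eigenvalues and conditioning on them.

For $\sigma\in\{\pm1\}^N$, an external field $\theta\in\mathbb R^N$ and $\beta=1/T$, let
$$\mu_\theta(\sigma)\propto\exp\big[\beta\big(\tfrac12\sigma^\top J\sigma+\theta^\top\sigma\big)\big],\qquad h_i(\sigma)=(J\sigma)_i+\theta_i .$$
We write $\sigma^i$ and $\sigma^U$ for $\sigma$ with site $i$ or the set $U$ flipped, and $\sigma_{-i}$ for the spins other than $i$. The principal submatrix of $J$ on a set $S$ is $J_S$. Inner products and operator inequalities refer to $L^2(\mu_\theta)$.

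### B. Asynchronous Metropolis–Hastings dynamics

Each spin flips at rate $\min(1,e^{-2\beta\sigma_ih_i})$, so the unit of time is one sweep. Let $-L$ be the generator and $\tau_{\rm MH}(\theta)$ its inverse spectral gap.

Let $\partial_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$, and let $\pi_\pm=e^{\pm\beta h_i}/(2\cosh\beta h_i)$. Then $\langle f,Lf\rangle=\sum_i\mathbb E[4\min(\pi_+,\pi_-)(\partial_if)^2]$. Since $4\pi_+\pi_-=\operatorname{sech}^2\beta h_i$,
$$\mathcal E(f)\le\langle f,Lf\rangle\le2\,\mathcal E(f),\qquad \mathcal E(f)=\sum_i\mathbb E\big[(\partial_if)^2\operatorname{sech}^2\beta h_i\big]=\sum_i\mathbb E\operatorname{Var}(f|\sigma_{-i}).\tag{1}$$
Taking $f=\sigma_1$ gives $\tau_{\rm MH}\ge1/2$.

### C. Synchronous samplers

A *decoupling* is a probability density $K(y|\sigma)$, on an arbitrary measure space, such that
$$e^{\beta\sigma^\top J\sigma/2}K(y|\sigma)=\prod_iw_i(\sigma_i,y),\qquad w_i\ge0.\tag{2}$$
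It may depend on $J$ and $\beta$ in any way, and need not be efficiently computable.

One step of the sampler draws $y$ from $K(\cdot|\sigma)$. It then draws all spins independently with weights $w_i(\sigma_i,y)e^{\beta\theta_i\sigma_i}$. For every $\theta$, this is the two-block Gibbs sampler for $\mu_\theta(\sigma)K(y|\sigma)$. Its transition operator $P$ is self-adjoint and satisfies [8]
$$0\le P\le I,\qquad\langle f,(I-P)f\rangle=\mathbb E\operatorname{Var}(f|y).\tag{3}$$
Block Gibbs sampling of any exact restricted Boltzmann machine representation of the model is of this form.

**Gaussian decouplings.** Draw a set $S$ and shifts $(c_i)_{i\in S}$ independently of $\sigma$, such that $A=J_S+\operatorname{diag}(c_i)$ is positive semidefinite. Draw $x\sim\mathcal N(A\sigma_S,A/\beta)$ and put $y=(S,A,\sigma_{S^c},x)$. The density of $x$ relative to $\mathcal N(0,A/\beta)$ is
$$\exp\big(\beta x^\top\sigma_S-\tfrac\beta2\sigma_S^\top A\sigma_S\big),\tag{4}$$
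so Eq. (2) holds. Spins outside $S$ stay fixed. Each $i\in S$ is redrawn with weight $e^{\beta\sigma_iX_i}$, where
$$X_i=x_i+\sum_{j\notin S}J_{ij}\sigma_j+\theta_i .$$
SyncMC is the case where $S$ contains all sites and $c_i=c\ge-\lambda_{\min}(J)$.

**Diluted SyncMC.** Fix $p\in(0,1]$ and $c>0$. Let $S_0$ contain each site independently with probability $p$. If $\|J_{S_0}\|\le c$, use $S=S_0$ and $c_i=c$. Otherwise use $S=\emptyset$. We denote by $\varepsilon$ the probability of the second case, for given $J$.

### D. Conversion factor

Let $\tau_K(\theta)$ be the inverse spectral gap of $P$, and define
$$\Lambda(K)=\sup_{\theta\in\mathbb R^N}\frac{\tau_K(\theta)}{\tau_{\rm MH}(\theta)} .$$

**Theorem 1.** *There is a universal constant $C$ such that, for each fixed $\beta\ge2$, the couplings of Sec. II A satisfy the following with probability tending to one as $N\to\infty$.*

*(a) Diluted SyncMC with suitable $p$ and $c$ has $\Lambda\le CM^2\beta^2$. For the SK model, $p=2.2/\beta^2$ and $c=3/\beta$ give $\Lambda\le2+15\beta^2$.*

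*(b) Every decoupling has $\Lambda\ge\beta^2/(CM^2\log\beta)$.*

*(c) Every Gaussian decoupling has $\Lambda\ge\beta^2/(CM^2)$.*

The randomness of $J$ enters only through the next lemma, which is proved in Appendix A.

**Lemma 1.** *There is a universal $C_1\ge1$ such that, for fixed $\beta\ge2$, the following holds with probability tending to one. With $\ell=5C_1^2M^2\log\beta$, every set $S$ of size $n\ge N/\beta^2$ satisfies*
$$\|J_S\|^2\le\frac{\ell n}N,\qquad\sum_{i,j\in S}|J_{ij}|\ge\frac{n^2}{2\sqrt N},\tag{5}$$
$$\lambda_{\min}(J_S)\le-\frac{\sqrt{n/N}}{32C_1M}.\tag{6}$$
*Moreover, $\varepsilon$ is exponentially small in $N$ for $p=1/(2C_1^2M^2\beta^2)$ and $c=1/\beta$. For the SK model the same is true for $p=2.2/\beta^2$ and $c=3/\beta$.*

## III. Relaxation of diluted SyncMC

For $z\sim\mathcal N(0,1)$, define
$$m(a)=1-\mathbb E\tanh(a+\sqrt a\,z)=e^{-a/2}\,\mathbb E\operatorname{sech}(\sqrt a\,z).$$
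The two forms agree by a shift of the Gaussian variable.

**Theorem 2.** *Let $J$ be any symmetric matrix with zero diagonal, and suppose that $\varepsilon\le p/(16N)$. For every $\beta>0$ and every $\theta$, diluted SyncMC satisfies*
$$I-pL\le P\le\big(I+L/\Lambda_0\big)^{-1},\qquad\Lambda_0=\frac4{(p-\varepsilon)\,m(\beta c)}.\tag{7}$$

### A. Proof

Draw $\sigma$ from $\mu_\theta$ and $y$ from $K(\cdot|\sigma)$. For $i\in S$,
$$X_i=h_i+c\sigma_i+\sqrt{c/\beta}\,Z_i ,$$
where $(S,Z)$ is independent of $\sigma$. Given $S$, the vector $Z$ is centered Gaussian with covariance $\rho=A/c$. This matrix has unit diagonal and $\|\rho\|\le2$. The probabilities $p_i=\mathbb P(i\in S)$ lie in $[p-\varepsilon,p]$.

**The first inequality.** The spins are independent given $y$. The Efron–Stein inequality, and the fact that conditioning lowers the mean variance, give
$$\mathbb E\operatorname{Var}(f|y)\le\sum_i\mathbb E\big[1_{i\in S}\operatorname{Var}(f|y,\sigma_{-i})\big]\le p\,\mathcal E(f).$$
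By Eqs. (1) and (3), $I-P\le pL$.

**Separating the sites.** For the second inequality, fix $f$ and put
$$F=\mathbb E[f|y],\qquad g=\mathbb E[F|\sigma]=Pf,\qquad F_i=\mathbb E[F\,|\,\sigma,Z_i,\ i\in S].$$
At fixed $\sigma$, regard $\phi_i=F_i-g$ as a function of a standard normal variable. Set
$$\Sigma=\sum_ip_i\,\mathbb E\phi_i^2,\qquad V=\sum_{i\in S}\phi_i(Z_i).$$
Then $\operatorname{Cov}(F,V)=\Sigma$. We show that $\operatorname{Var}V\le2\Sigma$.

Let $\hat\phi_i(k)$ be the coefficients of $\phi_i$ in orthonormal Hermite polynomials. The standard expansion gives
$$\operatorname{Var}(V|S)=\sum_{k\ge1}\sum_{i,j\in S}\hat\phi_i(k)\hat\phi_j(k)(\rho_{ij})^k\le2\sum_{i\in S}\operatorname{Var}\phi_i .$$
The inequality holds because the entrywise powers satisfy $2I-\rho^{\circ k}=(2I-\rho)\circ\rho^{\circ(k-1)}\ge0$, by the Schur product theorem.

Next, $\mathbb E[V|S]=\sum_{i\in S}v_i$ with $v_i=\mathbb E\phi_i$. This sum differs from $\sum_{i\in S_0}v_i$ with probability at most $\varepsilon$, and then by at most $\sqrt N|v|$. Its variance is therefore at most
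$$(\sqrt p+\sqrt{\varepsilon N})^2|v|^2\le\tfrac{25}{16}\,p|v|^2\le2\sum_ip_iv_i^2 .$$
Adding the two contributions gives $\operatorname{Var}V\le2\Sigma$. The Cauchy–Schwarz inequality then yields $\Sigma\le2\operatorname{Var}(F|\sigma)$. Averaging over $\sigma$, we obtain
$$(p-\varepsilon)\sum_i\mathbb E\big[(F_i-g)^2\,\big|\,i\in S\big]\le2\,\mathbb E\operatorname{Var}(F|\sigma).\tag{8}$$

**One site.** In this paragraph we condition on $i\in S$. The field $X_i$ is a function of $y$, and the law of $\sigma_i$ given $(y,\sigma_{-i})$ depends only on $X_i$. Hence $\sigma_i$ and $y$ are independent given $(\sigma_{-i},X_i)$. It follows that $F_i=\mathbb E[F|\sigma,X_i]$ is a function of $(\sigma_{-i},X_i)$ alone, so
$$\mathbb E(F_i-g)^2\ge\mathbb E\operatorname{Var}(g|\sigma_{-i},X_i)=\mathbb E\big[(\partial_ig)^2\operatorname{sech}^2\beta X_i\big].\tag{9}$$

Put $H=\beta h_i$ and $a=\beta c$. Given $\sigma_{-i}$, the variable $w=\beta X_i-H$ has density $e^{-a/2}\cosh(H+w)/\cosh H$ relative to $\mathcal N(0,a)$. Convexity of $1/t$ gives
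$$\operatorname{sech}(H+w)+\operatorname{sech}(H-w)\ge2\operatorname{sech}H\operatorname{sech}w .$$
Consequently,
$$\mathbb E[\operatorname{sech}^2\beta X_i|\sigma_{-i}]=e^{-a/2}\operatorname{sech}H\;\mathbb E\operatorname{sech}(H+\sqrt a\,z)\ge m(a)\operatorname{sech}^2H.\tag{10}$$

**The operator inequality.** Equations (1) and (8)–(10) give
$$\langle Pf,LPf\rangle\le\Lambda_0\,\mathbb E\operatorname{Var}(F|\sigma)=\Lambda_0\big(\langle f,Pf\rangle-\|Pf\|^2\big).$$
With $G=I+L/\Lambda_0$, this reads $\langle Pf,GPf\rangle\le\langle f,Pf\rangle$. Therefore
$$\langle f,Pf\rangle^2\le\langle f,G^{-1}f\rangle\langle Pf,GPf\rangle\le\langle f,G^{-1}f\rangle\langle f,Pf\rangle,$$
which proves $P\le G^{-1}$. ∎

### B. Consequences

Let $\gamma_k$ and $\lambda_k$ be the $k$th smallest nonzero eigenvalues of $I-P$ and $L$. By Eq. (7) and the min–max principle,
$$\frac1{p\lambda_k}\le\frac1{\gamma_k}\le1+\frac{\Lambda_0}{\lambda_k}\qquad\text{for every }k.\tag{11}$$
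Inversion reverses the operator order. Hence every observable $f$ of mean zero also satisfies
$$\sum_{t\ge0}\langle f,P^tf\rangle\le\|f\|^2+\Lambda_0\int_0^\infty\langle f,e^{-tL}f\rangle\,dt .$$
Neither statement assumes that the dynamics mixes rapidly.

**Proof of Theorem 1(a).** Since $\tau_{\rm MH}\ge1/2$, Eq. (11) gives $\Lambda\le2+\Lambda_0$. Insert the parameters of Lemma 1. In the general case $\beta c=1$, so $\Lambda_0=O(M^2\beta^2)$. For the SK model, $m(3)=0.1243\ldots$ and $4/(2.2\,m(3))<14.7$. ∎

## IV. Mobility of a general decoupling

A spin can move only if $y$ leaves its value uncertain. We measure this by
$$r_i(\sigma)=\int\frac{2K(y|\sigma)K(y|\sigma^i)}{K(y|\sigma)+K(y|\sigma^i)}\,dy,\qquad b_i(\sigma)=\int\sqrt{K(y|\sigma)K(y|\sigma^i)}\,dy .$$
The harmonic mean is at most the geometric mean, so $r_i\le b_i$. We call
$$\bar b=\frac1{N2^N}\sum_{\sigma,i}b_i(\sigma)$$
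the *mobility* of $K$.

**Lemma 2.** *For every decoupling and every $(\sigma,i)$, we have $\Lambda(K)\ge1/r_i(\sigma)$. In particular, $\Lambda(K)\ge1/\bar b$.*

*Proof.* Take $\theta_i=-(J\sigma)_i$ and $\theta_j=t\sigma_j$ for $j\ne i$, and let $t\to\infty$. Then $\mu_\theta$ tends to the uniform law on $\{\sigma,\sigma^i\}$. Use spin $i$ as the test function in Eq. (3). Its variance tends to 1, and its mean conditional variance tends to $r_i(\sigma)$ by dominated convergence. Thus $\limsup\tau_K^{-1}\le r_i(\sigma)$.

The matrix $L$ also converges. In the limit, a spin $j\ne i$ flips at rate 1 if it disagrees with $\sigma_j$, and at rate 0 otherwise. The limit is block triangular, with one $2\times2$ block for each set of disagreeing sites. A set of size $k$ contributes the eigenvalues $k$ and $k+1+e^{-2\beta|h_i|}$. Zero is therefore simple, and all other eigenvalues are at least 1. By continuity of eigenvalues, $\liminf\tau_{\rm MH}^{-1}\ge1$. ∎

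### A. SyncMC

By Eq. (4), $\log[K(y|\sigma)/K(y|\sigma^i)]$ has law $\mathcal N(2\beta c,4\beta c)$ under $K(\cdot|\sigma)$. Hence $r_i=m(\beta c)$ and $b_i=e^{-\beta c/2}$, so that
$$\Lambda(\text{SyncMC})\ge\frac1{m(\beta c)}\ge e^{\beta c/2}.\tag{12}$$
The shift $c$ is bounded away from zero by Eq. (6). For the SK model at $T=0.1$, with $c\simeq2$, Eq. (12) gives $\Lambda>8\times10^4$. The diluted sampler has $\Lambda\le1502$.

**Comparison with simulations.** Table I compares $1/m(\beta c)$ with the factors measured in Ref. [3]. Those were obtained at zero field from correlation and energy curves. Their agreement with $1/m(\beta c)$ is an observation, and does not follow from Eq. (12).

*Table I. SyncMC steps per MH sweep.*

| Model | $T$ | $\beta c$ | $1/m(\beta c)$ | Measured [3] |
|---|---|---|---|---|
| SK | 1.5 | 4/3 | 2.8 | 3.3 |
| ROM | 0.3 | 10/3 | 9.8 | 10.3 |
| SK | 0.5 | 4 | 14.6 | 15–18 |
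| ROM | 0.1 | 10 | 415 | 340–470 |

### B. Gaussian decouplings

**Proof of Theorem 1(c).** The same calculation gives $b_i(\sigma)=\mathbb E[1_{i\in S}e^{-\beta c_i/2}]$. With $S(t)=\{i\in S:c_i\le2t/\beta\}$, this yields
$$N\bar b=\int_0^\infty\mathbb E|S(t)|\,e^{-t}dt .$$
Positivity of $A$ forces $\lambda_{\min}(J_{S(t)})\ge-2t/\beta$. By Eq. (6),
$$|S(t)|\le N\beta^{-2}\big[1+(64C_1Mt)^2\big].$$
Hence $\bar b=O(M^2/\beta^2)$, and Lemma 2 applies. ∎

### C. Reversal of the couplings

**Lemma 3.** *Let $\mathbb E^-_\theta$ denote the Boltzmann average with couplings $-J$ and field $\theta$, and let $h_i^-$ be the local fields of that model. Every decoupling of $J$ satisfies*
$$\bar b\le\sup_\theta\frac1N\sum_i\mathbb E^-_\theta\operatorname{sech}\beta h_i^- .$$

*Proof.* Draw $\sigma$ uniformly and $y$ from $K(\cdot|\sigma)$. Let $\nu_y$ be the law of $\sigma$ given $y$. By the definition of $\bar b$,
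$$\bar b=\mathbb E_y\,\Phi(\nu_y),\qquad\Phi(\nu)=\frac1N\sum_{i,\sigma}\sqrt{\nu(\sigma)\nu(\sigma^i)} .$$
By Eq. (2),
$$\nu_y(\sigma)\propto e^{-\beta\sigma^\top J\sigma/2}\prod_iw_i(\sigma_i,y).$$
This is a Boltzmann distribution with couplings $-J$, or a limit of such distributions if some $w_i$ vanish. For a Boltzmann distribution, summing over $\sigma_i$ first shows that $\Phi$ is the average of $N^{-1}\sum_i\operatorname{sech}\beta h_i^-$. Since $\Phi$ is continuous, the claim follows. ∎

## V. Soft spins in an arbitrary external field

Stability arguments going back to Refs. [9,10] predict that a fraction of order $T^2$ of the spins of the SK model have local fields of order $T$; see Ref. [11] for a review. Lemma 3 requires a rigorous bound of this kind at positive temperature, for fields that may be chosen with full knowledge of $J$.

**Theorem 3.** *Let $N\ge\beta^2$ and $\ell\ge1$. Let $J$ be a symmetric matrix with zero diagonal that satisfies Eq. (5) for every set of size at least $N/\beta^2$. There is a universal $C_2$ such that, for every $\theta$ and every $u\ge2T$,*
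$$\frac1N\sum_i\mathbb E_{\mu_\theta}\,e^{-|h_i|/u}\le C_2\,\ell\,u^2 .$$

### A. Proof

For a configuration $\sigma$ and a set $U$, write
$$Q(U)=\sum_{i,j\in U}J_{ij}\sigma_i\sigma_j,\qquad H(U)=\sum_{i\in U}\sigma_ih_i(\sigma).$$
Put $q=1/(48^2\ell)$ and $\alpha=3q$. The following lemma, proved in Appendix B, provides collective flips that gain interaction energy.

**Lemma 4.** *Let $S$ be a set of size $n$ that satisfies Eq. (5), with $2qn\ge1$. Let $R$ contain each site of $S$ independently with probability $\alpha$. For every $\sigma$,*
$$\mathbb E\max_{U\subset R}Q(U)\ge\frac{qn}{12}\sqrt{\frac{qn}N}.$$

**Choosing the soft set.** Define
$$\Psi(\sigma)=\sum_ie^{-|h_i(\sigma)|/u},\qquad\Psi_0=5\cdot180^2\,Nu^2/q,$$
and fix $\sigma$ with $\Psi(\sigma)\ge\Psi_0$. Let $n(t)$ count the sites with $|h_i|\le tu$. Then $\Psi=\int_0^\infty n(t)e^{-t}dt$, while $\int_0^\infty(1+t)^2e^{-t}dt=5$. Some $t\ge0$ therefore satisfies $n(t)\ge(1+t)^2\Psi/5$.

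Let $S$ be the corresponding set and $n=n(t)$. Then
$$n\ge\Psi/5,\qquad\sqrt{qn/N}\ge180(1+t)u .\tag{13}$$
In particular $n\ge N/\beta^2$ and $2qn\ge1$, so Lemma 4 applies.

**Flipping soft spins.** Because the energy is quadratic,
$$\log\frac{\mu_\theta(\sigma^U)}{\mu_\theta(\sigma)}=2\beta\,[Q(U)-H(U)],\qquad\sum_{i\in U}\sigma_i^Uh_i(\sigma^U)=2Q(U)-H(U).$$
With $\Gamma(U)=\beta[Q(U)-\frac32H(U)]$, these combine to
$$\mu_\theta(\sigma)\,e^{\Gamma(U)}=\mu_\theta(\sigma^U)\exp\Big[-\frac\beta2\sum_{i\in U}\sigma^U_ih_i(\sigma^U)\Big].\tag{14}$$

Draw $R$ as in Lemma 4, and let $U_*$ maximize $\mu_\theta(\sigma^U)$ over $U\subset R$. Equivalently, $U_*$ maximizes $Q-H$. Since $|H(U)|\le tu|R|$ for $U\subset R$,
$$\Gamma(U_*)\ge\beta\Big[\max_{U\subset R}Q(U)-\tfrac32tu|R|\Big].$$
Lemma 4, Eq. (13) and $\beta u\ge2$ now give
$$\mathbb E\,\Gamma(U_*)\ge\beta qn\big[15(1+t)u-\tfrac92tu\big]\ge30qn\ge2\alpha\Psi(\sigma).\tag{15}$$

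**Counting the flipped sets.** Removing a site from $U_*$ cannot increase the Boltzmann weight. Hence $\sigma_i^{U_*}h_i(\sigma^{U_*})\ge0$ for every $i\in U_*$. Also, $\mathbb P(U_*=U)\le\mathbb P(U\subset R)\le\alpha^{|U|}$. Using Jensen's inequality, Eqs. (14) and (15), and $\beta/2\ge1/u$, we obtain
$$\mu_\theta(\sigma)\,e^{2\alpha\Psi(\sigma)}\le\sum_{U\subset\{1,\dots,N\}}\alpha^{|U|}\mu_\theta(\sigma^U)\prod_{i\in U}e^{-|h_i(\sigma^U)|/u}.\tag{16}$$
Sum the right side over all $\sigma$, substituting $\sigma'=\sigma^U$ for each $U$. The result is
$$\sum_{\sigma'}\mu_\theta(\sigma')\prod_i\big(1+\alpha e^{-|h_i(\sigma')|/u}\big)\le\mathbb E_{\mu_\theta}e^{\alpha\Psi}=:\Xi .$$
Thus the entropy of the flipped sets is controlled by the same quantity $\Psi$ that we wish to bound.

**Closing the inequality.** Apply Eq. (16) to the configurations with $\Psi\ge\Psi_0$, and bound the others directly:
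$$\Xi^2\le\mathbb E_{\mu_\theta}e^{2\alpha\Psi}\le e^{2\alpha\Psi_0}+\Xi .$$
Hence $\Xi\le1+e^{\alpha\Psi_0}\le2e^{\alpha\Psi_0}$. By Jensen's inequality and $\alpha\Psi_0\ge1$,
$$\mathbb E_{\mu_\theta}\Psi\le\Psi_0+\alpha^{-1}\log2\le2\Psi_0 .$$
This is the claim, with $C_2=10\cdot180^2\cdot48^2$. ∎

### B. Consequences

**Proof of Theorem 1(b).** Equation (5) is unchanged under $J\to-J$. Apply Theorem 3 to $-J$ with $u=2T$, and use $\operatorname{sech}\beta h\le2e^{-\beta|h|/2}$ in Lemma 3. On the event of Lemma 1, every decoupling satisfies
$$\bar b\le\frac{8C_2\ell}{\beta^2}=O\Big(\frac{M^2\log\beta}{\beta^2}\Big).\tag{17}$$
Lemma 2 completes the proof. ∎

**Fields of moderate size.** Lemma 2 uses very strong fields, but the mobility also limits the flip rate in a standard inference problem. Choose $c'\ge\max(\lambda_{\max}(J),T)$ and put $A'=c'I-J$. For uniform $\sigma$ and an independent standard Gaussian vector $\zeta$, let
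$$\theta=A'\sigma+\beta^{-1/2}A'^{1/2}\zeta .$$
By Eq. (4), the law of $\sigma$ given $\theta$ is $\mu_\theta$. It is the posterior of a binary signal observed through noisy linear measurements.

**Proposition 1.** *Let $K$ be any decoupling chosen before this $\theta$ is drawn. In equilibrium, and on average over $\theta$, the number of flips per step is at most $\frac\pi2\bar b$ times the number of flips per MH sweep.*

*Proof.* Here $h=c'\sigma+\beta^{-1/2}A'^{1/2}\zeta$. Thus $w=\beta\sigma_ih_i$ has law $\mathcal N(a,a)$ with $a=\beta c'\ge1$, independently of $(\sigma,y)$. Its density is $\kappa\,e^{w-w^2/2a}$ for a constant $\kappa$.

With $\xi=K(y|\sigma^i)/K(y|\sigma)$, spin $i$ flips with probability $\xi/(\xi+e^{2w})$. The average over $w$ is at most
$$\kappa\int\frac{\xi e^w}{\xi+e^{2w}}\,dw=\frac\pi2\,\kappa\sqrt\xi ,$$
and $\mathbb E[\sqrt\xi\,|\,\sigma]=b_i(\sigma)$. The mean MH rate is $\kappa\int e^{-|w|-w^2/2a}dw\ge2\kappa\int_0^1e^{-3w/2}dw\ge\kappa$. Summing over $i$ and averaging over $\sigma$ gives the claim. ∎

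## VI. Discussion

The exponential worst-case slowdown of SyncMC is avoidable. A random fraction $p$ of the spins has a coupling matrix of norm of order $\sqrt p$. For $p$ of order $T^2$, the shift it needs is comparable to the temperature and no longer freezes the spins. Each single-spin update is then as useful as an MH trial, up to a factor independent of $T$ and $N$. Equation (17) shows that no other auxiliary variable improves the mobility by more than a logarithm. The dense couplings matter here: on a graph of bounded degree, updating a random color class gives a mobility independent of $T$.

The results have several limits. We have not determined whether non-Gaussian decouplings can gain any part of the factor $\log\beta$. The constants in the lower bounds are large, so these bounds identify the exponent without constraining simulations at moderate $\beta$.

The lower bounds concern a decoupling that is fixed before the field, as in SyncMC. They do not exclude a faster sampler designed for one particular field, such as $\theta=0$. Nor do they cover cluster moves, proposals with a rejection step, or speculative parallel execution of MH.

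Finally, we count steps. Each diluted step needs a norm test and a correlated Gaussian vector for a new matrix of size about $pN$. Both are independent of the spins and can be prepared in advance, but we have not measured wall-clock times.

## Appendix A: Submatrices of the couplings

We prove Lemma 1. Changing the sign of a row of $O$ does not change $W$, so we may take $O$ to be Haar distributed on $SO(N)$. We use the concentration inequality on this group [12]: if $F$ is $k$-Lipschitz in the Frobenius norm, then
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-c_0Nt^2/k^2},\tag{A1}$$
with a universal $c_0>0$. The map $O\mapsto W$ is $2M$-Lipschitz in this norm.

**Operator norm.** For a unit vector $v$, the variable $v^\top Wv$ has mean zero and is $2M$-Lipschitz. Fix $S$ of size $n$. The unit sphere of $\mathbb R^S$ has a $1/4$-net of at most $9^n$ points, and
$$\|J_S\|\le2\|W_S\|\le4\max_{v\in\text{net}}|v^\top Wv| .$$
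By Eq. (A1), there is a universal $C_1$ such that
$$\mathbb P\big(\|J_S\|>C_1M\sqrt{xn/N}\big)\le e^{-xn}\qquad(x\ge1).\tag{A2}$$
There are at most $(e\beta^2)^n$ sets of each size $n\ge N/\beta^2$. Taking $x=2+2\log\beta\le5\log\beta$ and summing over sets proves the first part of Eq. (5).

**Entries.** Let $o_1,o_2$ be the first two columns of $O$, so that $W_{12}=o_1^\top Do_2$. Given $o_1$, the vector $o_2$ is uniform on the unit sphere of $o_1^\perp$. Hence
$$\mathbb E|W_{12}|=(1+o(1))\sqrt{\frac2{\pi N}}\;\mathbb E\big(o_1^\top D^2o_1-W_{11}^2\big)^{1/2}.$$
The last expectation tends to 1, by Eq. (A1) and boundedness.

For large $N$ and $n\ge N/\beta^2$, the sum $\sum_{i,j\in S}|J_{ij}|$ therefore has mean at least $3n^2/(4\sqrt N)$. It is $2Mn$-Lipschitz. It falls below $n^2/(2\sqrt N)$ with probability at most $2e^{-c_0n^2/(64M^2)}$. A union bound over $2^N$ sets proves the second part of Eq. (5).

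**Smallest eigenvalue.** Fix $S$ with $n\ge N/\beta^2$ and put $s=n/N$. With probability at least $1/2$, the two preceding estimates and the Cauchy–Schwarz inequality give
$$\|J_S\|_F^2\ge ns/4,\qquad\|J_S\|\le C_1M\sqrt s .$$
The sum of the absolute eigenvalues satisfies $\|J_S\|_*\ge\|J_S\|_F^2/\|J_S\|$, so its mean is at least $n\sqrt s/(8C_1M)$.

This sum is $2M\sqrt n$-Lipschitz. By Eq. (A1), it falls below $n\sqrt s/(16C_1M)$ with probability at most $2e^{-c_1n^2/M^4}$, for a universal $c_1>0$. This again permits a union bound over all sets. Finally, $\operatorname{Tr}J_S=0$ implies $\|J_S\|_*\le2n|\lambda_{\min}(J_S)|$, which gives Eq. (6).

**Random subsets.** Except with exponentially small probability, $pN/2\le|S_0|\le2pN$. For the first choice of parameters, $C_1M\sqrt{2p}=c$. Equation (A2) with $x=1$ then shows that $\mathbb E_J\,\varepsilon$ is exponentially small.

For the SK model we may take $W$ to be a GOE matrix with off-diagonal variance $1/N$. Then [13]
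$$\mathbb P\big(\|W_S\|>2\sqrt{n/N}+t\big)\le2e^{-Nt^2/4},$$
and $\mathbb P(\max_i|W_{ii}|>t)\le2Ne^{-Nt^2/4}$. Since $2\sqrt{2.2}<3$ and $|S_0|/N$ concentrates at $p$, the mean $\mathbb E_J\,\varepsilon$ is again exponentially small. In both cases Markov's inequality completes the proof. ∎

## Appendix B: Collective flips in a random subset

We prove Lemma 4. The construction adapts the random-sign argument for unbalancing lights [14]. Thinning by the factor $q$ controls the terms of unfavorable sign.

**Two candidate sets.** Assign each site of $S$ independently to $R_1$, $R_2$ or $R_3$, with probability $q$ each, and leave it unassigned otherwise. The union of the three sets has the law of $R$. For $k=1,2$, put
$$Y_i^k=\sum_{j\in R_k}J_{ij}\sigma_i\sigma_j .$$
Split $S\setminus(R_1\cup R_2)$ into $V_1$, where $Y_i^1\ge Y_i^2$, and the remainder $V_2$. The sets $U_k=R_k\cup(R_3\cap V_k)$ satisfy
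$$Q(U_1)+Q(U_2)=\sum_{k=1}^2\Big[Q(R_k)+Q(R_3\cap V_k)+\sum_{i\in R_3}Y_i^k\Big]+\sum_{i\in R_3}|Y_i^1-Y_i^2| .\tag{B1}$$

**The bracket.** Because $J$ has zero diagonal, $Q(R_k)$ and $\sum_{i\in R_3}Y^k_i$ both have mean $q^2Q(S)$. Given $R_1$ and $R_2$, each remaining site belongs to $R_3$ independently with probability $q'=q/(1-2q)\le2q$. The conditional mean of $Q(R_3\cap V_k)$ is thus $q'^2Q(V_k)$.

Every $V\subset S$ satisfies $Q(V)\ge-\|J_S\|\,|V|$. By Eq. (5) and $q\ell=48^{-2}$, the first sum in Eq. (B1) has mean at least
$$-8q^2n\|J_S\|\ge-\frac{qn}6\sqrt{\frac{qn}N}.$$

**The last sum.** Put $R'=R_1\cup R_2$. Given $R'$, the difference $Y_i^1-Y_i^2$ is a sum with independent symmetric signs. Khintchine's inequality with constant $2^{-1/2}$ [15] and the Cauchy–Schwarz inequality give, for $R'\ne\emptyset$,
$$\mathbb E\big[|Y_i^1-Y_i^2|\,\big|\,R'\big]\ge\Big(\frac12\sum_{j\in R'}J_{ij}^2\Big)^{1/2}\ge\frac{\sum_{j\in R'}|J_{ij}|}{\sqrt{2|R'|}} .$$
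Given its size, $R'$ is a uniform subset of $S$. The size is binomial with mean $2qn\ge1$, so Hölder's inequality gives
$$\mathbb E\sqrt{|R'|}\ge\frac{(\mathbb E|R'|)^{3/2}}{(\mathbb E|R'|^2)^{1/2}}\ge\sqrt{qn}.$$
The variables $Y_i^k$ do not depend on the assignment of site $i$. The last sum in Eq. (B1) therefore has mean at least
$$q\,\sqrt{\frac{qn}2}\;\frac1n\sum_{i,j\in S}|J_{ij}|\ge\frac{qn}3\sqrt{\frac{qn}N}.$$
Adding the two estimates and dividing by two proves the lemma. ∎
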